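# Half a Data Processing Inequality for Local Intrinsic Dimensional Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature that can be computed from either of two discrete random variables has entropy at most their mutual information. Ghosh and Motani proposed ID-Entropy, the average local dimension of the support, as an entropy for continuous data, and stated a data processing inequality that implies the same bound. In this work, we determine how much of that bound holds when the data lie on closed connected manifolds and the encoders are Lipschitz. On $C^\infty$ manifolds all of it holds. On $C^s$ manifolds, for every finite $s\ge2$, exactly half of it holds: a feature shared by $X$ and $Y$ has ID-Entropy at most the midpoint between their mutual ID-information and the ID-Entropy of $X$, and we construct features within an additive constant of this midpoint. In particular, two views with mutual ID-information $3$ can share a feature of any dimension, whatever finite smoothness is required of their supports. We also find the sharp coefficient for $1\le s<2$ and, up to a constant factor, the number of derivatives that restores the full inequality in a given dimension.

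## 1. Introduction and Motivation

Ghosh and Motani (2023) measure the information in a random variable (RV) $X$ by its ID-Entropy $\hbar(X)$, the expected local topological dimension of its support. They define mutual ID-information by
$$I(X;Y)=\hbar(X)+\hbar(Y)-\hbar(X,Y).$$
Their case for calling $\hbar$ an entropy rests on a list of Shannon-like properties. Among them is P9, the data processing inequality (DPI): $I(X;Z)\le I(X;Y)$ for every Markov chain $X\to Y\to Z$.

Some regularity is needed for P9. Let $Y$ be uniform on a circle, and let $X=Z$ be a measurable circle-valued function of $Y$ such that $(X,Y)$ has the whole torus as its support. Then $I(X;Y)=0$ and $I(X;Z)=1$. The question relevant to learning is what happens when the data manifolds are smooth and the processing is Lipschitz, as it is in standard feedforward networks.

**Shared Features:** We study the most basic instance. Two encoders agree on two views of the data, so that $Z=f(X)=g(Y)$. Then $X\to Y\to Z$ is a Markov chain and $I(X;Z)=\hbar(Z)$, so P9 reads
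$$\hbar(Z)\le I(X;Y).\tag{1}$$
This is the dimensional form of the fact that common information is at most mutual information (Gács and Körner 1973).

**The Role of Smoothness:** The joint support is cut out of the product of the two marginal supports by $I(X;Y)$ local equations. Linear algebra then shows that a differentiable shared feature has rank at most $I(X;Y)$. Passing from rank to the dimension of the image requires a Sard theorem, and Kaufman's (1979) rank-one map of a cube onto a square shows that one derivative is not enough. We find that the smoothness of the *data* can stand in for that of the encoders. For bounds that do not involve the dimension of $Y$, however, the second derivative of the data is the last one that helps, until there are infinitely many.

## 2. Contributions

1. **Half of the DPI:** On $C^2$ supports, every Lipschitz shared feature satisfies $\hbar(Z)\le\frac12\big(\hbar(X)+I(X;Y)\big)$.
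2. **A Matching Construction:** The coefficient $\frac12$ of $\hbar(X)$ cannot be lowered on $C^s$ supports for any finite $s$. The examples satisfy all the standing assumptions of Ghosh and Motani.
3. **A Sard Theorem for Lipschitz Encoders:** On $C^s$ supports, (1) fails by at most $\big(\hbar(X|Y)+\hbar(Y|X)\big)/s$. This is optimal up to an absolute constant factor, and it proves (1) on $C^\infty$ supports.
4. **No Topological Repair:** The examples apply to every homeomorphism-invariant entropy that assigns a uniform distribution on a manifold its dimension.

## 3. Shared Features and ID-Entropy

### 3.1 Assumptions and Definitions

Ghosh and Motani assume that supports are locally Euclidean (A1), have finite geodesic distances (A2), and have countably many components (A3). Every support in our results is a compact connected topological manifold. Its local dimension is therefore constant, and ID-Entropy equals its dimension. As usual, $\hbar(X|Y)=\hbar(X,Y)-\hbar(Y)$.

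Let $s\in[1,\infty]$. For non-integer $s$, the class $C^s$ consists of the $C^{\lfloor s\rfloor}$ maps whose top derivatives are Hölder with exponent $s-\lfloor s\rfloor$.

**Definition 1 (Regular Pair).** The pair $(X,Y)$ is *$C^s$-regular* if the supports $M_X$, $M_Y$ and $M$ of $X$, $Y$ and $(X,Y)$ are compact connected $C^s$ submanifolds of Euclidean spaces, without boundary.

**Definition 2 (Shared Feature).** A RV $Z$ is a *shared feature* of $(X,Y)$ if its support is a topological manifold and $Z=f(X)=g(Y)$ almost surely, for some Lipschitz maps $f:M_X\to\mathbb R^N$ and $g:M_Y\to\mathbb R^N$. Its *excess* is
$$\Delta=\hbar(Z)-I(X;Y)=I(X;Z)-I(X;Y).$$

Thus (1) says that $\Delta\le0$. Throughout, we write
$$\nu=I(X;Y),\qquad m=\hbar(X|Y),\qquad d=\hbar(X|Y)+\hbar(Y|X),\qquad \gamma=\min(s,2).$$
Note that $\dim M_X=\nu+m$ and $\dim M=\nu+d$.

### 3.2 How Much of the DPI Holds

All proofs are in the Appendix.

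**Theorem 1 (Upper Bounds).** *Every shared feature of a $C^s$-regular pair satisfies*
$$\text{(a)}\quad \Delta\le\max\Big(0,\ \frac{m+1}{\gamma}-1\Big),\qquad\qquad\text{(b)}\quad\Delta\le\frac ds.$$
*In particular, (1) holds whenever $s>d$.*

**Remark 1.** The proof bounds the Hausdorff dimension of the support of $Z$, whether or not that support is a manifold. The bound $\nu+d/s$ in (b) is the Sard–Federer bound for a $C^s$ map of rank at most $\nu$ on $M$, although our map is only Lipschitz.

## 4. Perspectives on Data Processing

### 4.1 Data Processing: A Matching Construction

Part (b) improves with every derivative, while part (a) stops improving at $s=2$. Our main result shows that this saturation is real.

**Theorem 2 (Lower Bound).** *Let $1\le s<\infty$, and let $\nu\ge3$ and $m\ge1$ be integers. There is a $C^s$-regular pair with $I(X;Y)=\nu$ and $\hbar(X|Y)=m$, and a shared feature $Z$ whose support is a torus, such that*
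$$\Delta=\Big\lceil\frac{m+1}{\gamma}\Big\rceil-4.$$
*Every sub-tuple of $(X,Y,Z)$ satisfies A1–A3. If $s\ge2$, then $d\le K_m s$, where $K_m$ depends only on $m$.*

**Remark 2.** For $\nu\ge3$, Theorems 1 and 2 determine the largest possible excess to within three dimensions. The $O(1)$ terms below are bounded by an absolute constant.

| Smoothness of the supports | Largest excess |
|---|---|
| $C^s$, $1\le s\le2$ | $\hbar(X\mid Y)/s+O(1)$ |
| $C^s$, $2\le s<\infty$ | $\hbar(X\mid Y)/2+O(1)$ |
| $C^\infty$ | $0$ |

For $2\le s<\infty$, the smallest violation that we construct has $X$ supported on $S^9\times S^2$, $I(X;Y)=3$, and $Z$ supported on a $4$-torus.

**Remark 3.** The idea of the construction is as follows. The view $X$ contains a point $x$ of a sphere that carries a Cantor set. The view $Y$ selects a probe centered at a point $\chi$, and each view learns one measurement based on the squared distance from $x$ to $\chi$. Close to the Cantor set, this tells both views how many digits of an address they have in common, and the feature consists of those digits. Squaring turns a resolution of $t$ into $t^2$, which accounts for the factor $\frac12$. Squared distance is already infinitely smooth, so the cost of all further derivatives falls on the selection of the probe, and hence on the dimension of $Y$.

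### 4.2 Data Processing: Optimal Forms

**Corollary 2.1 (Half of the DPI).** *Let $2\le s<\infty$. Every shared feature of a $C^s$-regular pair satisfies*
$$\hbar(Z)\le\tfrac12\,\hbar(X)+\tfrac12\,I(X;Y).$$
*For every $\epsilon>0$ and every function $\varphi$, some such feature violates $\hbar(Z)\le(\frac12-\epsilon)\hbar(X)+\varphi(I(X;Y))$.*

**Corollary 2.2 (Number of Derivatives).** *There is an absolute constant $K$ such that, for every finite $s\ge1$ and every integer $k\ge1$, some $C^s$-regular pair with $d\le Kks$ has a shared feature with $\Delta\ge k$.*

**Remark 4.** Taking $k=1$ and comparing with Theorem 1(b), the smoothness needed to guarantee (1) grows linearly with $\hbar(X|Y)+\hbar(Y|X)$.

### 4.3 Data Processing: Other Topological Entropies

**Corollary 2.3.** *Let $H$ be a real-valued function of compactly supported distributions that is invariant under homeomorphisms between supports. Suppose that $H$ assigns the value $k$ to the uniform distribution on any closed connected smooth $k$-manifold. Then, for $\nu\ge4$, Theorem 2 holds with $H$ in place of $\hbar$.*

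## 5. Related Work

Data processing is known for metric notions of dimension. Case and Lutz (2015) prove a DPI for mutual dimension under computable Lipschitz maps. Schulte and Rügamer (2026) show that pointwise and Hausdorff dimension cannot increase through the layers of a Lipschitz network. These dimensions are not topological invariants. Hanna et al. (2023) introduce dimension-valued versions of common information and compute them for jointly Gaussian vectors and linear maps.

Shen (2023) translates entropy inequalities into statements about the dimensions of projections of arbitrary sets. There, submodularity holds after the set is split into pieces. We study single connected manifolds, without splitting, and obtain sharp bounds on the defect.

Our methods draw on the literature around Sard's theorem. The exponent in Theorem 1(b) is that of Federer (1969), and the use of Taylor approximation with semialgebraic geometry is due to Yomdin (1983). Both results require the map itself to be $C^s$. Fathi, Figalli and Rifford (2009) obtain Sard-type conclusions for functions of low regularity that are controlled by smooth data, in the setting of Hamilton–Jacobi equations. In Theorem 2, the nested bump functions and the smooth parametrization of a tree follow Kaufman (1979); see also Hajłasz and Tyson (2008). To our knowledge, the two-view construction, the bounds of Theorem 1 and the saturation at two derivatives are new.

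## 6. Reflections

For Lipschitz shared features, ID-Entropy obeys the DPI on closed connected $C^\infty$ manifolds. No fixed finite smoothness can replace $C^\infty$, and from two derivatives onward the surviving inequality is the midpoint bound of Corollary 2.1.

We have not closed the additive gap of at most three between Theorems 1 and 2, and the construction needs $I(X;Y)\ge3$. Our encoders use infinitely many scales. They show what cannot be deduced from Lipschitz continuity, and we make no claim that trained networks resemble them.

# Appendix

## A. Proof of Theorem 1

Let $A:M\to M_X$ and $B:M\to M_Y$ be the projections, and let $n=\dim M$. By continuity, $f\circ A=g\circ B$ on all of $M$. Call this map $\Phi$. The support of $Z$ is $\Phi(M)$. Topological dimension is at most Hausdorff dimension (Hurewicz and Wallman 1941, Chapter VII), so it suffices to bound $\dim_H\Phi(M)$. The letters $K$ and $\kappa$ denote positive constants that do not depend on the scale.

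### A.1 Proof of Part (a)

For $u\in M$, let $V_u$ be the kernel of the derivative of $B$ at $u$. It consists of the tangent vectors of the form $(\xi,0)$, and $\dim V_u\ge m$.

**Points with $\dim V_u=m$.** At such a point $B$ is a submersion, and the derivative of $A$ is injective on $V_u$. Choose coordinates $(\alpha',\alpha'')\in\mathbb R^m\times\mathbb R^\nu$ on $M_X$ near $Au$ such that the derivative of $\alpha'\circ A$ is injective on $V_u$. Then $(\alpha'\circ A,B)$ maps a neighborhood $U$ of $u$ diffeomorphically onto a product.

Hence each point of $U$ has the same $B$-value, and so the same $\Phi$-value, as a point of $U$ at which $\alpha'\circ A=\alpha'(Au)$. Thus $\Phi(U)$ lies in the $f$-image of a $\nu$-dimensional $C^1$ submanifold. Countably many such $U$ cover all these points, so their image has Hausdorff dimension at most $\nu$.

**Points with $\dim V_u\ge p:=m+1$.** Call this set $\Sigma$. Since $M$ is compact and $C^\gamma$, there is $K_0$ such that
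$$\operatorname{dist}(u+\xi,M)\le K_0|\xi|^\gamma\qquad(u\in M,\ \xi\in T_uM).$$

Fix $u\in\Sigma$ and $t\in(0,1)$, and put $\epsilon=t^\gamma$. The ball of radius $t$ in $V_u$ contains at least $\kappa(t/\epsilon)^p$ vectors $\xi$ that are $(2K_0+3)\epsilon$-separated. For each of them, pick $u_\xi\in M$ within $K_0\epsilon$ of $u+\xi$. The points $Au_\xi$ are $3\epsilon$-separated, and $|Bu_\xi-Bu|\le K_0\epsilon$. Therefore
$$|f(Au_\xi)-\Phi(u)|=|g(Bu_\xi)-g(Bu)|\le K\epsilon.$$

The balls of radius $\epsilon$ in $M_X$ about the points $Au_\xi$ are disjoint, and each has volume at least $\kappa\epsilon^{\nu+m}$. Since $f$ is Lipschitz, there is $K_1$, independent of $u$ and $\epsilon$, such that
$$\operatorname{vol}\{\alpha\in M_X:|f(\alpha)-\Phi(u)|\le K_1\epsilon\}\ \ge\ \kappa\,\epsilon^{\nu+m}(t/\epsilon)^p=\kappa\,\epsilon^{\nu-1+p/\gamma}.$$
These sets are disjoint for values $\Phi(u)$ that are $3K_1\epsilon$ apart, and $M_X$ has finite volume. So $\Phi(\Sigma)$ has upper box dimension at most $\nu-1+p/\gamma$. The two cases together prove (a). ∎

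### A.2 Proof of Part (b)

**Lemma 1.** *Each point of $M$ has a neighborhood carrying an $\mathbb R^\nu$-valued $1$-form $\theta$ of class $C^{s-1}$ such that every Lipschitz path $u:[0,1]\to M$ in that neighborhood satisfies*
$$|\Phi(u(1))-\Phi(u(0))|\le K\int_0^1|\theta(\dot u(\tau))|\,d\tau.$$

*Proof.* The manifold $M$ has codimension $\nu$ in $M_X\times M_Y$. Locally it is the zero set of a $C^s$ submersion $\Psi$ to $\mathbb R^\nu$, and the distance to $M$ is at most a constant times $|\Psi|$. The Lipschitz function $f(\alpha)-g(\beta)$ vanishes on $M$. Hence, locally,
$$|f(\alpha)-g(\beta)|\le K|\Psi(\alpha,\beta)|.$$
For $(\xi,\xi')\in T_uM$, define $\theta_u(\xi,\xi')=D\Psi_u(\xi,0)$. If the path $u=(\alpha,\beta)$ is differentiable at $\tau$, then
$$\begin{aligned}|\Phi(u(\tau+h))-\Phi(u(\tau))|&=|f(\alpha(\tau+h))-g(\beta(\tau))|\\&\le K|\Psi(\alpha(\tau+h),\beta(\tau))|=K|h|\,|\theta(\dot u(\tau))|+o(h).\end{aligned}$$
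Since $\Phi\circ u$ is Lipschitz, integration gives the claim. ∎

We use three standard facts about semialgebraic sets.

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection (van den Dries 1998).
- Outside a subset of smaller dimension, a semialgebraic set is locally a $C^2$ manifold of its own dimension, on which a given semialgebraic map is $C^1$ (van den Dries 1998, Chapter 7).
- In a semialgebraic family of subsets of $[0,1]^n$, each member of dimension at most $\nu$ is covered by $K\epsilon^{-\nu}$ balls of radius $\epsilon$, for all $\epsilon\le1$. The constant $K$ depends only on the family (Yomdin and Comte 2004, Chapter 5).

**Lemma 2.** *Let $P$ be an $\mathbb R^\nu$-valued $1$-form on $\mathbb R^n$ with polynomial coefficients of degree at most $r$, where $\nu\le n$. There is a set $S\subset[0,1]^n$ with the following properties.*

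1. *For every $\epsilon\le1$, $S$ is covered by $K(n,r)\,\epsilon^{-\nu}$ balls of radius $\epsilon$.*
2. *Each point of the cube is joined to $S$ by a Lipschitz path $u$ in the cube, of length at most $n^{3/2}$, with $P(\dot u)=0$ almost everywhere.*

*Proof.* We construct closed semialgebraic sets $[0,1]^n=S_n\supset\dots\supset S_\nu=S$ with $\dim S_k\le k$.

Let $k>\nu$. At each point near which $S_k$ is a $k$-dimensional $C^2$ manifold, some unit tangent vector is annihilated by $P$. After a possible change of sign, one of its coordinates is at least $n^{-1/2}$. Select such a vector $\xi$, and the index $i$ of that coordinate, semialgebraically. Let $U$ be the set of these points near which $\xi$ is $C^1$ and $i$ is constant. Then $U$ is open in $S_k$, and $S_{k-1}:=S_k\setminus U$ has dimension less than $k$.

Along an integral curve of $\xi$ in $U$, the index $i$ is constant and the $i$-th coordinate grows at rate at least $n^{-1/2}$. A maximal forward integral curve therefore has length at most $\sqrt n$, and it converges to a point of $S_k$. This limit is not in $U$, since otherwise the curve could be continued. So it lies in $S_{k-1}$. Concatenating at most $n$ such curves proves the second property.

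The selections can be made semialgebraic in the coefficients of $P$ as well. The sets $S$ then form a single semialgebraic family, which proves the first property. ∎

We now prove (b). We may assume that $s$ is finite, since the case $s=\infty$ follows by letting $s$ grow. Cover $M$ by finitely many closed coordinate cubes on which Lemma 1 holds, and divide each into subcubes of side $t$.

On a subcube $Q$, Taylor's theorem gives a polynomial form $P$ of degree at most $s$ with $|\theta-P|\le Kt^{s-1}$. Rescale Lemma 2 to $Q$. We obtain a set $S_Q$ that is covered by $Kt^{-(s-1)\nu}$ balls of radius $t^s$. Every point of $Q$ is joined to $S_Q$ by a path of length at most $Kt$ on which $P(\dot u)=0$. By Lemma 1, $\Phi$ changes by at most $Kt^s$ along this path.

Summing over the subcubes, $\Phi(M)$ is covered by
$$Kt^{-n-(s-1)\nu}=K(t^s)^{-(\nu+d/s)}$$
balls of radius $Kt^s$. Hence $\dim_H\Phi(M)\le\nu+d/s$. Since $\Delta$ is an integer, $s>d$ implies $\Delta\le0$. ∎

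## B. Proof of Theorem 2

We first treat $\nu=3$. Put $p=m+1$ and $c=\lceil p/\gamma\rceil-1$, so that $c\gamma<p$. The feature will have the torus $\mathbb T^c=\mathbb R^c/\mathbb Z^c$ as its support. If $s=1$, we increase $s$ slightly while keeping $c\gamma<p$. Thus we may assume $1<\gamma\le2$. Implied constants below never depend on the level $j$, the word or the probe under discussion.

### B.1 The First Encoder

On the unit sphere $S^p$, let
$$\delta(x,x')=\sqrt{1-\langle x,x'\rangle^2}=|x-\langle x,x'\rangle x'|.$$
This is the sine metric on the lines through the origin, so it satisfies the triangle inequality. For fixed $x'$, its range is $[0,1]$. A $\delta$-ball of radius $t\le1$ has volume comparable to $t^p$. The function $\delta^\gamma$ is a polynomial if $\gamma=2$ and is $C^\gamma$ otherwise, so it is $C^s$ in both cases.

Fix a small $\lambda\le\min(1/100,\,4^{-\lceil s\rceil-1})$, and put
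$$t_j=\lambda^j,\qquad L=\lceil2\lambda^{-\gamma}\rceil.$$
Consider finite words $w$ over the alphabet $\{0,\dots,L-1\}^c$. The *level* of a word is its length, and its *children* are its extensions by one letter.

Choose any $x_\emptyset\in S^p$. Given $x_w$ at level $j$, choose points $x_{w'}$ for its $L^c$ children that are within $\delta$-distance $t_j$ of $x_w$ and pairwise at least $40t_{j+1}$ apart. Choose their signs so that $\langle x_{w'},x_w\rangle\ge0$. This is possible for small $\lambda$: by volume there is room for $\kappa_p\lambda^{-p}$ such points, while $L^c\le3^c\lambda^{-c\gamma}$ and $c\gamma<p$.

Let $\sigma$ equal $1$ on $[0,10]$, equal $0$ on $[11,\infty)$, and be affine in between. For $w$ at level $j\ge1$, define the bump
$$\sigma_w(x)=\sigma\big(\delta(x,x_w)/t_j\big).$$
The triangle inequality gives the following facts for a word $w$ at level $j$. All distances refer to $\delta$.

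- **(G1)** If $v$ extends $w$, then $x_v$ is within $2t_j$ of $x_w$.
- **(G2)** Distinct centers at level $j$ are at least $36t_j$ apart. In particular, bumps at the same level have disjoint supports.
- **(G3)** If $v$ extends $w$, the support of $\sigma_v$ is within $11t_j$ of $x_w$. It is within $3t_j$ if $v\ne w$.

Let $\tau(r)=\max(0,1-r)$, and let $\ell(w)\in\mathbb Z^c$ be the last letter of $w$. For $x\in S^p$ and $r\ge0$, define
$$F(x,r)=\sum_{j\ge1}L^{-j}\,\tau(r/t_j^\gamma)\sum_{|w|=j}\sigma_w(x)\,\ell(w).\tag{2}$$
By (G2), the $j$-th term has Lipschitz constant $O(L^{-j}t_j^{-\gamma})=O(2^{-j})$. So $F$ is Lipschitz. It vanishes for $r\ge1$.

Given an infinite word $\ell_1\ell_2\cdots$, let $x$ be a limit point of the centers of its prefixes. By (G1) and (G2), $F(x,0)=\sum_jL^{-j}\ell_j$. Every point of $[0,1]^c$ has such an expansion, so
$$F(S^p\times\{0\})\supset[0,1]^c.\tag{3}$$

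### B.2 Probes and the Second Encoder

A *probe* is a pair $(\chi,\omega)\in S^p\times\mathbb C$. Its *response* at $x$ is $|\omega+\delta(x,\chi)^\gamma|$. Its *trace* at level $l$ is the set
$$T_l=\{x\in S^p:\ |\omega+\delta(x,\chi)^\gamma|<t_l^\gamma\}.$$
The probe is *admissible* if, for every word $v$ at every level $l\ge1$, either $\chi=x_v$ or $\sigma_v$ is constant on $T_l$. Let $\mathcal A$ be the set of admissible probes.

**Lemma 3.** *The set $\mathcal A$ is closed. There is a Lipschitz map $G:\mathcal A\times[0,1]\to\mathbb R^c$ such that, for all $x\in S^p$ and $(\chi,\omega)\in\mathcal A$,*
$$F\big(x,\,|\omega+\delta(x,\chi)^\gamma|\big)=G\big(\chi,\omega,\delta(x,\chi)^\gamma\big).$$

*Proof.* Take a convergent sequence in $\mathcal A$ and a word $v$ at level $l$. If $\chi=x_v$ infinitely often along the sequence, the same holds in the limit. Otherwise $\sigma_v$ is constant on the level-$l$ trace of every sufficiently late probe. Any two points of the limiting trace lie in all sufficiently late traces, because the defining inequality is strict. So $\sigma_v$ is constant on the limiting trace. Hence $\mathcal A$ is closed.

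Fix an admissible probe and write $h=\delta(x,\chi)^\gamma$. A word $v$ at level $l$ enters (2) through the product
$$\tau(|\omega+h|/t_l^\gamma)\,\sigma_v(x).$$
If $\chi=x_v$, the second factor equals $\sigma((h/t_l^\gamma)^{1/\gamma})$, which is $O(t_l^{-\gamma})$-Lipschitz in $h$. Otherwise the second factor can be replaced by its constant value on $T_l$, because the first factor vanishes outside $T_l$. We take this constant to be $0$ if $T_l$ is empty.

At each level, at most one word has $\chi=x_v$, and by (G2) at most one has a nonzero constant. So the level-$l$ term of (2) is a function of $h$ alone, with Lipschitz constant $O(2^{-l})$. This defines $G$ and shows that it is uniformly Lipschitz in $h$.

Finally, fix $h$ and two admissible probes $(\chi,\omega)$ and $(\chi',\omega')$. Some rotation $R$ takes $\chi$ to $\chi'$ and moves each point of $S^p$ by at most $|\chi-\chi'|$. Choose $x$ with $\delta(x,\chi)^\gamma=h$. The two values of $G$ are $F(x,|\omega+h|)$ and $F(Rx,|\omega'+h|)$, which differ by $O(|\chi-\chi'|+|\omega-\omega'|)$. ∎

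For $\rho,\eta\ge0$, write $[\chi,\rho,\eta]$ for the probe $(\chi,\,-\rho^\gamma+i\eta)$.

**Lemma 4.** *Let $w$ be a word at level $j\ge0$, and put $t=t_j$ and $t'=t_{j+1}$. Suppose that $\delta(\chi,x_w)\le7t$ and $\rho\le13t'$. Then $[\chi,\rho,\eta]$ is admissible in each of the following cases:*

1. *$\eta\ge t'^\gamma$;*
2. *$\chi=x_{w'}$ for a child $w'$ of $w$, and $\rho\ge7t'$;*
3. *$\delta(\chi,x_{w'})\ge13t'$ for every child $w'$ of $w$, and $\rho\le t'$.*

*Proof.* Since $|a^\gamma-b^\gamma|\ge|a-b|^\gamma$ for $a,b\ge0$, we have
$$T_l\subset\{x:\ |\delta(x,\chi)-\rho|<t_l\}.\tag{4}$$
In particular, $T_l$ is within $8t+t_l$ of $x_w$.

Suppose first that $1\le l\le j$, and let $v$ be the prefix of $w$ at level $l$. If $l=j$, then $T_l$ is within $9t_l$ of $x_v$. If $l<j$, it is within $4t_l$ of $x_v$, by (G1). So $\sigma_v=1$ on $T_l$, and all other bumps at level $l$ vanish there.

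Now let $v$ be a word at level $l>j$. In case 1, $T_l$ is empty, so consider cases 2 and 3. If $v$ does not extend $w$, then by (G2) and (G3) the support of $\sigma_v$ is at least $25t$ from $x_w$, and it misses $T_l$. We may therefore assume that $v$ extends a child $w''$ of $w$.

In case 3, (4) shows that every point of $T_l$ is less than $2t'$ from $\chi$, and so more than $11t'$ from $x_{w''}$. By (G3), $\sigma_v$ vanishes on $T_l$.

In case 2, (4) gives $6t'<\delta(x,x_{w'})<14t'$ on $T_l$. If $w''\ne w'$, the support of $\sigma_v$ is at least $25t'$ from $x_{w'}$. If $v$ properly extends $w'$, that support is within $3t'$ of $x_{w'}$. In both situations it misses $T_l$. The only remaining word is $v=w'$, and for it $\chi=x_v$. ∎

### B.3 A Smooth Family of Probes

The next lemma provides enough admissible probes for the support of $X$ to be a closed manifold.

**Lemma 5.** *For some $q\le K_p+p\log_2(1/\lambda)$, there is a $C^{\lceil s\rceil}$ map $\Theta:\mathbb T^q\to S^p\times\mathbb C$ with the following properties.*

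1. *Every probe $(\chi,\omega)$ in its image is admissible and has $|\omega|\le\pi$.*
2. *For every $x\in S^p$ and $r\in[0,\pi]$, some probe in its image has response $r$ at $x$.*

*Proof.* **A tree of paths.** For $w$ at level $j$, with $t$ and $t'$ as in Lemma 4, define the base probe $o_w=[x_w,0,t'^\gamma]$. Let
$$R_w=\{\chi:\ \delta(\chi,x_w)\le7t,\ \ \delta(\chi,x_{w'})\ge13t'\text{ for all children }w'\text{ of }w\}.$$
Let $N_w$ be a maximal $t'$-separated subset of $R_w$, with signs chosen so that $\langle\chi,x_w\rangle\ge0$. For each child $w'$ and each $\chi\in N_w$, draw the paths
$$o_w\to[x_{w'},0,t'^\gamma]\to o_{w'},\tag{5}$$
$$o_w\to[x_{w'},7t',t'^\gamma]\to[x_{w'},7t',0]\to[x_{w'},13t',0],\tag{6}$$
$$o_w\to[\chi,0,t'^\gamma]\to[\chi,0,0]\to[\chi,t',0].\tag{7}$$
At the root, add the path $o_\emptyset\to(x_\emptyset,i\pi)$. Along each arrow, the first coordinate of the probe follows a shortest great-circle arc, and the second follows a line segment. By the choice of signs, each arc stays within $7t$ of $x_w$, and each arrow has length $O(t)$.

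All these probes have $|\omega|\le\pi$, and they are admissible by Lemma 4. Case 1 for $w$ covers the first arrow of every path. Case 1 for $w'$ covers the rest of (5). Cases 2 and 3 cover the rest of (6) and (7), respectively. Let $\mathcal T$ be the closure of the union of all the paths. By Lemma 3, $\mathcal T\subset\mathcal A$.

**Responses.** Fix $x\in S^p$. We find a probe in $\mathcal T$ with response $0$ at $x$ by descending through words $w$ that satisfy $\delta(x,x_w)\le7t_{|w|}$. The empty word satisfies this condition. At each step, one of the following holds.

- The point $x$ lies in $R_w$. Then some $\chi\in N_w$ is within $t'$ of $x$, and the probe $[\chi,\delta(x,\chi),0]$ on (7) has response $0$.
- Some child has $7t'\le\delta(x,x_{w'})\le13t'$. Then the probe $[x_{w'},\delta(x,x_{w'}),0]$ on (6) has response $0$.
- Some child has $\delta(x,x_{w'})<7t'$. Then we pass to that child.

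If the descent never stops, the probes $o_w$ accumulate at a probe $(\chi,0)\in\mathcal T$ with $\delta(x,\chi)=0$, and its response is $0$. The probe $(x_\emptyset,i\pi)$ has response at least $\pi$. Since $\mathcal T$ is connected, every response in $[0,\pi]$ occurs.

**Parametrization.** It remains to map a torus smoothly onto $\mathcal T$, which we do by Kaufman's method. By volume comparison, the number of paths leaving $o_w$ is at most $\lambda^{-p}$ times a constant depending on $p$. Let $q$ be the least positive integer such that $2^q$ is at least this bound.

Parametrize each path $\Gamma$ leaving $o_w$ on $[0,1]$, traversing its arrows with a fixed smooth time change that is stationary near their ends. Then $\Gamma$ is smooth and $\|\Gamma-o_w\|_{C^{\lceil s\rceil}}=O(t_j)$, where we regard $S^p\times\mathbb C$ as a subset of $\mathbb R^{p+3}$.

We assign to each word $w$ at level $j$ a cube $Q_w$ of side $4^{-j}$, starting with $Q_\emptyset=[0,1]^q$. Split $Q_w$ into $2^q$ subcubes of half the side, and give a different subcube to each path $\Gamma$ leaving $o_w$. Let $b_\Gamma$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, supported in the interior of that subcube and equal to $1$ on the concentric cube of side $4^{-j-1}$. If $\Gamma$ is the path (5) ending at $o_{w'}$, let $Q_{w'}$ be this concentric cube. Define
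$$\Theta(y)=o_\emptyset+\sum_w\ \sum_{\Gamma\text{ leaving }o_w}\big(\Gamma(b_\Gamma(y))-o_w\big).$$

The terms at level $j$ have disjoint supports and $C^{\lceil s\rceil}$ norm $O(\lambda^j4^{j\lceil s\rceil})=O(4^{-j})$. They vanish near the boundary of $Q_\emptyset$. So $\Theta$ is a $C^{\lceil s\rceil}$ map on $\mathbb T^q$.

By induction on $j$, the partial sum over levels below $j$ equals $o_w$ on each cube $Q_w$ at level $j$, and the next partial sum equals $\Gamma\circ b_\Gamma$ on the subcube of $\Gamma$. Hence $\Theta$ takes values in $\mathcal T$. Moreover, $b_\Gamma$ attains every value in $[0,1]$ on the part of its subcube outside the interior of the concentric cube, and all later terms vanish there. So the image of $\Theta$ contains every path. Being compact, it equals $\mathcal T$. ∎

### B.4 The Two Views

Choose an odd increasing homeomorphism $V$ of $[-1,1]$ that is smooth with positive derivative on $(-1,1)$ and satisfies
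$$V(\zeta)=1-(1-\zeta^2)^{\gamma/2}\quad\text{near }\zeta=1.$$
The function $V(\langle x,\chi\rangle)$ is $C^s$ on $S^p\times S^p$, because near $x=\pm\chi$ it equals $\pm(1-\delta(x,\chi)^\gamma)$. Also,
$$\delta(x,\chi)^\gamma=J\big(V(\langle x,\chi\rangle)\big),\qquad\text{where }J(v)=\big(1-V^{-1}(v)^2\big)^{\gamma/2}.$$
The function $J$ is smooth on $(-1,1)$ and equals $1-|v|$ near $\pm1$. It therefore defines a Lipschitz function on the circle $\mathbb R/2\mathbb Z$.

Let $\operatorname{Exp}:\mathbb C\to S^2$ be the Riemannian exponential map at the north pole $\mathbf n$. Let $(x,y,\phi)$ be uniform on $S^p\times\mathbb T^q\times S^1$, with $S^1\subset\mathbb C$, and write $(\chi,\omega)=\Theta(y)$. Define
$$X=\Big(x,\ \operatorname{Exp}\big(\phi\,(\omega+\delta(x,\chi)^\gamma)\big)\Big),\qquad Y=\Big(y,\ \phi,\ V(\langle x,\chi\rangle)\bmod2\Big).$$
All spheres and tori are embedded smoothly in Euclidean spaces.

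**Supports.** By Lemma 5(2) and the free choice of $\phi$, for each $x$ the argument of $\operatorname{Exp}$ covers the closed disc of radius $\pi$. So $M_X=S^p\times S^2$. For each $(y,\phi)$, the inner product $\langle x,\chi\rangle$ covers $[-1,1]$. So $M_Y=\mathbb T^q\times S^1\times\mathbb R/2\mathbb Z$. The joint support $M$ is the graph of a $C^s$ map of $(x,y,\phi)$.

Hence the pair is $C^s$-regular, and
$$\hbar(X)=p+2,\qquad\hbar(Y)=q+2,\qquad\hbar(X,Y)=p+q+1.$$
This gives $I(X;Y)=3$, $\hbar(X|Y)=p-1=m$ and $d=p+q-2$.

**The feature.** Define the Lipschitz maps
$$f(x,z)=F\big(x,\operatorname{dist}_{S^2}(z,\mathbf n)\big)\bmod\mathbb Z^c,\qquad g(y,\phi,v)=G\big(\Theta(y),J(v)\big)\bmod\mathbb Z^c.$$
Let $r$ be the response of $\Theta(y)$ at $x$, so that $r\le\pi+1$. The second coordinate of $X$ is at distance $\min(r,2\pi-r)$ from $\mathbf n$. If this differs from $r$, then both numbers exceed $1$, and $F$ vanishes at both. So $f(X)=F(x,r)\bmod\mathbb Z^c$, and by Lemma 3 this equals $g(Y)$.

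Let $Z$ be this common value. By (3), its support $f(M_X)$ is all of $\mathbb T^c$. Therefore
$$\Delta=c-3=\Big\lceil\frac{m+1}\gamma\Big\rceil-4.$$

**Remaining claims.** For $\nu>3$, append the same independent uniform point of $\mathbb T^{\nu-3}$ to each of $X$, $Y$ and $Z$. This raises $I(X;Y)$ and $\hbar(Z)$ by $\nu-3$, and leaves $m$, $d$ and $\Delta$ unchanged.

The support of every sub-tuple of $(X,Y,Z)$ is a product of spheres and tori, or the graph of a Lipschitz map on such a product. So A1–A3 hold.

If $s\ge2$, then $\gamma=2$, and the packing condition in B.1 depends only on $p$. We can take $\lambda=\min(\lambda_0(p),4^{-\lceil s\rceil-1})$ for a suitable $\lambda_0(p)$. The bound on $q$ in Lemma 5 then gives $d\le K_ms$. ∎

## C. Proofs of Corollaries 2.1–2.3

**Proof of Corollary 2.1.** Theorem 1(a) gives $\Delta\le m/2$, and $\nu+m/2=(\hbar(X)+\nu)/2$. For optimality, take $\nu=3$ in Theorem 2. Then $\hbar(X)=m+3$ and $\hbar(Z)=\lfloor m/2\rfloor$. Let $m\to\infty$. ∎

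**Proof of Corollary 2.2.** Apply Theorem 2 with smoothness $\max(s,2)$, $\nu=3$ and $m=8$. This gives $\Delta=1$ and $d\le2K_8s$. Taking $k$ independent copies multiplies both $\Delta$ and $d$ by $k$. ∎

**Proof of Corollary 2.3.** For $\nu\ge4$, every nonempty sub-tuple of $(X,Y,Z)$ includes a uniform point of $\mathbb T^{\nu-3}$, so its distribution has no atoms. Its support is homeomorphic to a closed connected smooth manifold. On such a manifold, any two non-atomic Borel probability measures of full support are carried to each other by a homeomorphism (Oxtoby and Ulam 1941; Fathi 1980). Hence $H$ and $\hbar$ agree on every such sub-tuple. ∎
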